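# TD(0) Outpaces the Residual Gradient Algorithm by a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reinforcement Learning (RL), a theorem of Schoknecht and Merke compares the synchronous TD(0) algorithm with the synchronous residual gradient algorithm. For a tabular value function, equally frequent starting states and a real spectrum, optimally tuned TD(0) is asymptotically faster, apart from one degenerate case in which the two tie. In this paper we derive the whole theorem from one inequality. We run TD(0) with the square root of its competitor's learning rate and factor a difference of two squares. The proof needs no singular values, matrix inverses or condition numbers, and it computes neither optimal convergence rate. A second short argument shows that the assumption of a real spectrum can be dropped.

## 1. Introduction

A basic task in Reinforcement Learning (RL) is policy evaluation, the computation of the expected discounted reward that a fixed policy earns from each state. The TD(0) algorithm (Sutton, 1988) moves each estimate towards a one-step prediction. The residual gradient (RG) algorithm (Baird, 1995) performs gradient descent on the squared Bellman error. This makes it stable under linear function approximation, but Baird observed that it can be very slow.

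Schoknecht and Merke (2003) turned this observation into a theorem for the tabular case. Their proof has four steps. It finds the optimal learning rates in closed form. It expresses each optimal convergence rate through a ratio of extreme eigenvalues. It bounds the eigenvalue ratio of a matrix by its singular value ratio, using the spectral norms of the matrix and of its inverse. Finally, it compares the two expressions. We know of no other published proof. The third step can be shortened by the classical result of Browne (1928) that the moduli of the eigenvalues lie between the extreme singular values, but the other three steps then remain. Among later studies, Sharifnassab and Sutton (2023) bound the condition number of the Bellman error from below, and Schnell et al. (2025) examine the speed of TD with tools from the theory of iterative methods.

In this paper we compare the algorithms before tuning either of them. To every learning rate $\beta$ of the RG algorithm we match the learning rate $\alpha=\sqrt\beta$ of TD(0). The identity

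$$1-\beta\lambda^2=(1-\alpha\lambda)(1+\alpha\lambda)$$

then gives the comparison, and $1+\alpha\lambda>1$ gives its strictness. To use the identity we evaluate the quadratic form of $M^\top M$ at an eigenvector of $M$. This device is old and is the usual proof of Browne's result. Our contribution is the matching of learning rates, which makes the passage through eigenvalue ratios unnecessary. We also settle the tabular, uniformly sampled case with complex eigenvalues, which Schoknecht and Merke left open.

## 2. Synchronous Policy Evaluation

We begin with the setting of Schoknecht and Merke (2003), whose notation we largely keep.

### 2.1. The Two Algorithms

Consider $N$ states, a discount factor $\gamma\in[0,1)$ and a fixed finite collection of sampled transitions. The diagonal matrix $\widehat D$ counts how often each state is a starting state. The matrix $\widehat P$ holds the relative transition frequencies, and the vector $\widehat R$ holds the average rewards. The value function is stored as a table $w\in\mathbb R^N$. Both synchronous off-policy algorithms are iterations

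$$w^{n+1}=(I+\eta A)w^n+\eta b \tag{1}$$

with a learning rate $\eta>0$. With $M:=I-\gamma\widehat P$ they are given by

$$\begin{aligned}
A_{TD}&=-\widehat DM, & b_{TD}&=\widehat D\widehat R,\\
A_{RG}&=-M^\top\widehat DM,\qquad & b_{RG}&=M^\top\widehat D\widehat R.
\end{aligned}\tag{2}$$

### 2.2. Uniform Sampling

Except in the last example of section 5, we assume $\widehat D=kI$ for a positive integer $k$. Then $\widehat P$ is a stochastic matrix. We write the learning rates of TD(0) and RG as $\alpha/k$ and $\beta/k$, so that the iteration matrices are

$$I-\alpha M\qquad\text{and}\qquad I-\beta M^\top M. \tag{3}$$

Let $\varrho(B)$ denote the spectral radius of a matrix $B$. If $B$ is nonnegative and all its row sums equal $s$, then $\varrho(B)=s$. Indeed, the constant vector has eigenvalue $s$, and reading $Bx=zx$ in a component where $|x_i|$ is largest gives $|z|\le s$. Applied to $\gamma\widehat P=I-M$ this yields

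$$|1-\lambda|\le\gamma\quad\text{for every eigenvalue }\lambda\text{ of }M. \tag{4}$$

In particular $M$ is nonsingular, so the symmetric matrix $A_{RG}=-kM^\top M$ has only negative eigenvalues.

## 3. Asymptotic Convergence

### 3.1. The Rate of an Iteration

The error $e^n=w^n-w^*$ with respect to the fixed point $w^*$ of (1) equals $(I+\eta A)^ne^0$.

**Definition 1** *The* asymptotic convergence rate *of iteration* (1) *is*

$$\lim_{n\to\infty}\ \max_{e^0\ne0}\left(\frac{\|e^n\|}{\|e^0\|}\right)^{1/n}.$$

A smaller rate means faster convergence. Gelfand's formula states that $\|B^n\|^{1/n}\to\varrho(B)$ for every square matrix $B$ and every matrix norm (Horn & Johnson, 1985). The rate is therefore $\varrho(I+\eta A)$ for any vector norm. For the two algorithms we write

$$c_{TD}(\alpha)=\varrho(I-\alpha M),\qquad c_{RG}(\beta)=\varrho(I-\beta M^\top M).$$

The second iteration matrix is symmetric. For a real symmetric matrix $S$ and a real vector $v$ of Euclidean length one,

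$$|v^\top Sv|\le\varrho(S), \tag{5}$$

because in an orthonormal eigenbasis $v^\top Sv$ is a weighted average of the eigenvalues of $S$.

### 3.2. Optimal Learning Rates

A learning rate is *optimal* if it minimises $\varrho(I+\eta A)$. For both algorithms the eigenvalues of $A$ have negative real parts. Hence this continuous function of $\eta$ is at least one for $\eta\le0$, is below one for small $\eta>0$, and tends to infinity with $\eta$. An optimal learning rate thus exists and is positive. We put

$$c^*_{TD}=\min_{\alpha>0}c_{TD}(\alpha),\qquad c^*_{RG}=\min_{\beta>0}c_{RG}(\beta).$$

Schoknecht and Merke use the same definition, but their theorem refers to the optimal learning rates through a closed formula. The next lemma confirms that the formula gives a minimiser, so that our statement covers theirs. The proofs in the appendix do not use it.

**Lemma 1** *Let the eigenvalues of $-A$ be real, with minimum $l>0$ and maximum $L$. Then $\eta=2/(l+L)$ is optimal and gives the rate $(L-l)/(L+l)$.*

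Proof: Every $\eta$ satisfies $(L+l)\,\varrho(I+\eta A)\ge L(1-\eta l)+l(\eta L-1)=L-l$. The stated $\eta$ attains this bound, since $|l+L-2\lambda|\le L-l$ for $\lambda\in[l,L]$. □

### 3.3. Comparison of the Two Algorithms

We can now state the theorem of Schoknecht and Merke (2003), together with the inequality from which we obtain it. The proof is given in the appendix.

**Theorem 1** *Let the value function be tabular, let $\widehat D=kI$, and suppose that all eigenvalues of $A_{TD}$ are real. If the eigenvalues of $A_{RG}$ are not all identical, then $c^*_{TD}<c^*_{RG}$. If they are all identical, then $c^*_{TD}=c^*_{RG}=0$. Moreover, for every $\beta>0$,*

$$c_{TD}\big(\sqrt\beta\,\big)\le\frac{c_{RG}(\beta)}{1+(1-\gamma)\sqrt\beta}. \tag{6}$$

The two assertions about the optimal rates are the original theorem. Inequality (6) adds that the comparison does not depend on optimal tuning. However the learning rate of the RG algorithm was chosen, (6) supplies a learning rate for TD(0) that does at least as well, and no eigenvalue has to be known to find it.

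The reason for (6) is easiest to see when $M$ is symmetric. Then $I-\alpha^2M^\top M=(I-\alpha M)(I+\alpha M)$, so one RG step acts on the error as one TD(0) step followed by an expanding map. For general $M$ this matrix identity fails. The quadratic forms of its two sides still agree at every real eigenvector of $M$, however, and that is all the proof requires. In particular, $M$ need not be diagonalisable.

## 4. Complex Eigenvalues

The proof of Theorem 1 uses $\widehat P$ only through (4). By using the signs of the entries of $M$ as well, we can remove the assumption on the spectrum. The proof, also in the appendix, is again short. It is not needed for Theorem 1.

**Theorem 2** *Let the value function be tabular and let $\widehat D=kI$. Put $d=\max_iM_{ii}$ and $t=(1-\gamma)/d$. Then $0<t\le1$ and*

$$c^*_{TD}\le c_{TD}(1/d)=1-t,\qquad c^*_{RG}\ge\frac{1-t^2}{1+t^2}. \tag{7}$$

*Both assertions of Theorem 1 about the optimal rates hold whether or not the eigenvalues of $A_{TD}$ are real.*

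Each half of (7) has a precedent. Dividing by the largest diagonal entry to obtain a nonnegative iteration matrix is the familiar uniformisation device for Markov chains, and Yao (2007) uses related row sum estimates to compare preconditioned TD methods. The lower bound is close to Theorem 3.1(a) of Sharifnassab and Sutton (2023), which estimates the condition number through the average self-loop probability. We use the smallest self-loop probability instead. The same number $t$ then governs both algorithms, and the two bounds can be compared.

## 5. Examples

The following examples all have $\gamma=\frac12$. Optimal rates are computed from Lemma 1.

First let two states lead to each other. Then $M$ is symmetric with eigenvalues $\frac12$ and $\frac32$. We find $c^*_{TD}=\frac12$ and $c^*_{RG}=\frac45$, the latter at $\beta=\frac45$. For this $\beta$ both sides of (6) equal $1-1/\sqrt5$, so (6) is sharp.

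Next let three states form a directed cycle. Now $M$ has two nonreal eigenvalues, and only Theorem 2 applies. It gives $c^*_{TD}\le\frac12<\frac35\le c^*_{RG}$. The eigenvalues of $M^\top M$ are $\frac14,\frac74,\frac74$, so the true value of $c^*_{RG}$ is $\frac34$.

Finally, the assumption of uniform sampling cannot simply be omitted. Take two states that both lead to the first one, and let $\widehat D=\operatorname{diag}(7,1)$. By (2),

$$-A_{TD}=\begin{pmatrix}7/2&0\\-1/2&1\end{pmatrix},\qquad -A_{RG}=\begin{pmatrix}2&-1/2\\-1/2&1\end{pmatrix}.$$

The eigenvalues are $\frac72,1$ and $(3\pm\sqrt2)/2$ respectively. The optimal rate is $5/9\approx0.556$ for TD(0) and $\sqrt2/3\approx0.471$ for RG. Here the RG algorithm is the faster one.

## 6. Conclusions

The theorem of Schoknecht and Merke was originally proved by solving two tuning problems and comparing their solutions. We obtained it by pairing the learning rates $\sqrt\beta$ and $\beta$, after which one factorisation gives both the strict inequality and the tie. The same argument covers RG learning rates that are not optimal. We also showed that the theorem remains true for complex eigenvalues, whereas it can fail under nonuniform sampling.

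## Appendix

### Proof of Theorem 1

Let $\beta>0$ and $\alpha=\sqrt\beta$, and let $\lambda$ be any eigenvalue of $M=-A_{TD}/k$. Since $\lambda$ is real, it has a real eigenvector $v$ of Euclidean length one, and $\lambda\ge1-\gamma>0$ by (4). From $v^\top M^\top Mv=\lambda^2$ and (5) we get

$$(1+\alpha\lambda)\,|1-\alpha\lambda|=|1-\beta\lambda^2|=\big|v^\top(I-\beta M^\top M)v\big|\le c_{RG}(\beta).$$

Dividing by $1+\alpha\lambda\ge1+\alpha(1-\gamma)$ and maximising over $\lambda$ gives (6).

Now take $\beta$ optimal. The left side of (6) is at least $c^*_{TD}$ and the denominator exceeds one. Hence $c^*_{TD}<c^*_{RG}$, unless $c^*_{RG}=0$, in which case both rates vanish. Finally, $c^*_{RG}=0$ says that all eigenvalues of $A_{RG}$ equal $-k/\beta$ for some $\beta>0$. As they are negative, this happens exactly when they are identical. □

### Proof of Theorem 2

Since $M_{ii}=1-\gamma\widehat P_{ii}\ge1-\gamma$, we have $0<t\le1$. The matrix $M$ has nonpositive off-diagonal entries and row sums $1-\gamma$. Thus $I-M/d$ is nonnegative with row sums $1-t$, and $c_{TD}(1/d)=1-t$ by section 2.2.

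Let $\beta>0$ and $r=c_{RG}(\beta)$. We apply (5) to $S=I-\beta M^\top M$ twice. The constant unit vector $v$ satisfies $Mv=(1-\gamma)v$, which gives $1-\beta(1-\gamma)^2\le r$. The $i$-th coordinate vector $v$, where $M_{ii}=d$, satisfies $\|Mv\|_2\ge d$, which gives $\beta d^2-1\le r$. Therefore

$$1-r\le\beta(1-\gamma)^2=t^2\beta d^2\le t^2(1+r).$$

Solving for $r$ completes the proof of (7).

If $t<1$, then $t^2<t$ and

$$c^*_{RG}\ge(1-t)\,\frac{1+t}{1+t^2}>1-t\ge c^*_{TD}.$$

In this case the eigenvalues of $A_{RG}$ are not all identical, since otherwise $c^*_{RG}$ would be zero. If $t=1$, the nonnegative matrix $I-M/d$ has zero row sums, so $M=dI$. Then the eigenvalues of $A_{RG}$ are identical, and both rates vanish at $\alpha=1/d$ and $\beta=1/d^2$. □
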